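# Multi-Task Reinforcement Learning When Only the Solutions Are Related

Claude

*Autonomous unpublished manuscript*

## Abstract

Tasks in reinforcement learning are often called similar when the weight matrix of their optimal value functions is jointly sparse or has low rank. This is a property of the solutions, and it leaves the dynamics unrelated. We ask what it is worth on its own. We consider $T$ linear MDPs with $d$ features and a generative model, whose optimal action-value functions span a space of dimension $r\gtrsim\log d$. With $n$ samples per task on average, the minimax squared sup-norm loss is

$$\frac{r^2+d\sqrt r+rd^2/T}{n},$$

up to logarithms and powers of the horizon. No condition on the design, on task diversity, or on the iterates of value iteration is needed. The term $d\sqrt r$ is the price of unrelated dynamics. It remains for any number of tasks, even if the shared representation is given to the learner.

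## 1 Introduction

Solving several decision problems together can save samples when the problems share a representation. In [4], Calandriello, Lazaric and Restelli express this through the matrix $W^*\in\mathbb R^{d\times T}$ of optimal weights. Their most general similarity assumption is that $W^*$ becomes jointly sparse after a rotation or, equivalently, has low rank. Their analysis of fitted $Q$-iteration (FQI), however, uses the rank of the regression target at *every* iteration. Later work builds similar structure into the model. In [9] the class of low-rank value functions is closed under the Bellman operators, and in [13] the rewards and transitions are linear in the shared representation. At the other extreme, [17] shows that if nothing is known except $r$ features that represent $Q^*$, planning may take $e^{\Omega(r)}$ samples.

We study the case that lies between these, and that is suggested by reading the rank assumption of [4] literally. A large feature space describes the dynamics, while a small subspace is only known to contain the solutions. For an illustration, consider casinos that deal blackjack under different rules and adjust their payouts to compensate. The values of the hands may be closely related across casinos although the dynamics are not. Indeed, for any function $Q$ and any kernel $P$, the reward $Q-\gamma P\max_aQ$ makes $Q$ optimal.

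The table gives $n$ times the minimax loss, up to logarithms and powers of the horizon.

| Prior knowledge | Rate |
|---|---|
| None [11] | $d^2$ |
| Rewards and dynamics lie in a known $r$-dimensional space [11] | $r^2$ |
| Optimal values lie in a known $r$-dimensional space (Thms. 1 and 3) | $r^2+d\sqrt r$ |
| $\operatorname{Rank}(W^*)\le r$ (Thms. 2 and 3) | $r^2+d\sqrt r+rd^2/T$ |

The natural guess for the third row is $dr$, which is obtained by running FQI and projecting. Its factor $r$ comes from the amplification of errors by linear extrapolation, which in general cannot be avoided with polynomially many samples [7, 12]. We show that errors that pass through a low-rank Markov kernel are amplified less. To our knowledge, both the upper and the lower bound of order $d\sqrt r$ are new.

Section 3 treats a known representation, Section 4 learns the representation from the tasks, and Section 5 proves the lower bounds.

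## 2 Preliminaries

### 2.1 Multi-task reinforcement learning

The tasks $\mathcal M_t=(\mathcal X,\mathcal A,R_t,P_t,\gamma)$, $t\in[T]$, share finite state and action sets and have rewards in $[0,1]$. No bound depends on $|\mathcal X|$. Let $\mathcal Z=\mathcal X\times\mathcal A$ and $H=1/(1-\gamma)$. For a function $F$ on $\mathcal Z$, let $V_F(y)$ be $\max_aF(y,a)$ truncated to $[0,H]$. The Bellman operator $\mathcal TF=R+\gamma PV_F$ has the unique fixed point $Q^*$.

The learner knows a map $\psi:\mathcal Z\to\mathbb R^d$ with linearly independent components, which span a space $\mathcal F$.

**Assumption 1 (linear MDPs).** *For all $t$ and $y$, the functions $R_t$ and $P_t(y|\cdot)$ belong to $\mathcal F$.*

A query $(t,z)$ returns $R_t(z)$ and a state drawn from $P_t(\cdot|z)$. The learner makes at most $N=nT$ adaptive queries, divided among the tasks as it wishes, and returns deterministic policies $\pi_t$. Its loss is

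$$\mathcal L=\frac1T\sum_{t=1}^T\|V_t^*-V_t^{\pi_t}\|_\infty^2 .$$

The weaker loss reported in [4] is treated in Section 5.3. Our learners replace each observed reward by a Bernoulli variable with the same mean, so that a query has finitely many outcomes.

Let $\pi$ be greedy for $F$ and put $\mathcal E(y)=\max_a|F-Q^*|(y,a)$. Then $V^*-V^\pi\le2\mathcal E+\|Q^*-Q^\pi\|_\infty$ and $Q^*-Q^\pi=\gamma P(V^*-V^\pi)$. Hence

$$\|Q^*-Q^\pi\|_\infty\le2\gamma H\|P\mathcal E\|_\infty,\qquad \|V^*-V^\pi\|_\infty\le2H\|F-Q^*\|_\infty. \tag{1}$$

For a distribution $\mu$, we write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. By the Kiefer–Wolfowitz theorem [10], there is a distribution $\rho$ on $\mathcal Z$ such that

$$\|F\|_\infty^2\le d\,\|F\|_\rho^2\qquad\text{for all }F\in\mathcal F. \tag{2}$$

Distances and orthogonality in $\mathcal F$ refer to $\|\cdot\|_\rho$.

The letters $C,c$ denote positive absolute constants, and $\ell=\log(e\,d|\mathcal A|HN)$. The notation $\widetilde O$ hides powers of $\ell$ and $H$. A random variable $X$ is *$\eta$-sub-Gaussian* if $\|X\|_{L^p}\le\eta\sqrt p$ for all $p\ge2$; it need not be centered. Taking $p=2\ell$ shows that $\eta$-sub-Gaussian variables $(X_a)_{a\in\mathcal A}$ satisfy

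$$\mathbb E\max_aX_a^2\le C\ell\eta^2. \tag{3}$$

### 2.2 Fitted Q-iteration at a fixed point

We use ordinary least-squares FQI as a subroutine.

**Lemma 1.** *Under Assumption 1, for any $0<B\le N$, FQI with at most $B$ queries to one task returns $\widetilde Q\in\mathcal F$ such that $\widetilde Q(z)-Q^*(z)$ is $\eta(B)$-sub-Gaussian for every $z$, where $\eta(B)^2=CH^6\ell^2d/B$.*

*Proof.* Let $K=\lceil H\ell\rceil$ and $m=\lfloor B/K\rfloor$. If $m<2d$, then $\eta(B)\ge H$ and we return $0$.

Otherwise choose $z_1,\dots,z_m$, with repetitions allowed, to maximize the determinant of $G=\sum_i\psi(z_i)\psi(z_i)^{\mathsf T}$. Fix $z$ and let $\lambda=\psi(z)^{\mathsf T}G^{-1}\psi(z)$. Add $z$ to the design and delete each of the $m+1$ points in turn. The resulting determinants sum to $(m+1-d)(1+\lambda)\det G$, and each is at most $\det G$. Thus $\lambda\le2d/m$.

Run $K$ iterations from $\widetilde Q^0=0$, with fresh samples on this design. The targets lie in $[0,H]$ and their mean is $\mathcal T\widetilde Q^{k-1}\in\mathcal F$. By Hoeffding's inequality, $(\widetilde Q^k-\mathcal T\widetilde Q^{k-1})(z)$ is $CH\sqrt{d/m}$-sub-Gaussian. Therefore $a_k=\max_z\|(\widetilde Q^k-Q^*)(z)\|_{L^p}$ satisfies

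$$a_k\le\gamma|\mathcal A|^{1/p}a_{k-1}+CH\sqrt{pd/m}.$$

For $p\ge2H\ell$ the first factor is at most $e^{-1/(2H)}$, so $a_K\le He^{-\ell/2}+CH^2\sqrt{pd/m}$. For general $p\ge2$, apply this bound with $pH\ell$ in place of $p$. □

## 3 Learning with a Known Representation

We first consider one task and a known subspace $U$ that is close to its solution. The learner is not told how close.

**Theorem 1.** *Let $U\subseteq\mathcal F$ be a subspace of dimension at most $q$, where $1\le q\le d$, and let $0<B\le N$. There is a randomized learner that makes at most $B$ queries and, on every MDP satisfying Assumption 1, returns $\widehat Q$ with*

$$\mathbb E\|\widehat Q-Q^*\|_\infty^2\le CH^6\ell^4\,\frac{q^2+d\sqrt q}{B}+C\ell\,d\,\operatorname{dist}(Q^*,U)^2. \tag{4}$$

**Remark 1 (comparison with projection).** Suppose $Q^*\in U$. Projecting the output of FQI onto $U$, under an optimal design for $U$, gives $\widetilde O(dq/B)$ by Lemma 1 and (2). Theorem 1 saves a factor $\sqrt q$ whenever $q\le d^{2/3}$.

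**Remark 2 (computation).** The learner is obtained from the minimax theorem, and we do not claim that it is computationally efficient. Combining minimax duality with an information argument follows [3], and measuring information about a compressed parameter follows [6].

The main tool is the next lemma. A random function in a $q$-dimensional space that has size $\eta$ at each fixed point may have sup-norm $\eta\sqrt q$. If it is close to the image of a small function under a low-rank Markov kernel, the factor drops to $q^{1/4}$.

**Lemma 2.** *Let $P$ be a Markov kernel from $\mathcal Z$ to $\mathcal X$ of rank at most $d$. Let $U$ be a space of functions on $\mathcal Z$ of dimension at most $q$, where $1\le q\le2d$. Suppose that random functions satisfy*

$$D=u+v=Pf+g,\qquad u\in U,$$

*that every $D(z)$ is $\eta$-sub-Gaussian, and that for all $y$ and $z$*

$$\mathbb Ef(y)^2\le\eta^2,\qquad \mathbb Eg(z)^2\le\varepsilon^2,\qquad \mathbb Ev(z)^2\le\varepsilon^2,\qquad \mathbb E\|v\|_\infty^2\le q\varepsilon^2.$$

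*Then $\mathbb E\|D\|_\infty^2\le C\big(\eta^2\sqrt q\,\log(2d)+q\varepsilon^2\big)$.*

*Proof of Theorem 1.* We may assume $B\ge2$. Restrict the outputs to a finite grid in $[0,H]^{\mathcal Z}$ of mesh $B^{-1/2}$, which only affects the constant in (4). There are then finitely many deterministic learners. Apply the minimax theorem to the payoff given by the left side of (4) minus its last term. It suffices to prove (4) on average over an arbitrary finitely supported prior, with a learner that knows the prior.

Let $\mathcal M$ be drawn from such a prior, let $Q$ be its optimal action-value function, and put $\beta^2=\mathbb E\operatorname{dist}(Q,U)^2$.

**Step 1: exploration.** Let $\xi$ be a standard Gaussian vector in $\mathcal F$, independent of the model and of the data. Define

$$S=Q+\sigma\xi,\qquad \sigma^2=\frac{\beta^2}q+\frac1{Bd}.$$

Take an orthonormal basis $(F_i)$ of $\mathcal F$ that extends a basis of $U$. The Gaussian channel bound gives

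$$I(S;\mathcal M)\le\frac12\sum_i\log\Big(1+\frac{\mathbb E\langle Q,F_i\rangle^2}{\sigma^2}\Big)\le\frac q2\log(1+H^2Bd)+\frac{\beta^2}{2\sigma^2}\le Cq\ell .$$

Given a history $\mathcal H$, let $\iota(\mathcal H)$ be the largest mutual information, under the posterior, between $S$ and the outcome of one query. Always make a query that attains it. By the chain rule and data processing,

$$\sum_{0\le i<\lfloor B/2\rfloor}\mathbb E\,\iota(\mathcal H_i)\le I(S;\mathcal M).$$

So there is a deterministic $i<\lfloor B/2\rfloor$ with $\mathbb E\,\iota(\mathcal H_i)\le Cq\ell/B$. The learner explores for $i$ steps.

Until the last line of the proof we condition on $\mathcal H=\mathcal H_i$. Note that $\xi$ is still standard Gaussian and independent of $\mathcal M$. Let $\overline P$ and $\overline{\mathcal T}$ be the kernel and the Bellman operator of the posterior mean model. Since $\overline P(y|\cdot)\in\mathcal F$, the rank of $\overline P$ is at most $d$.

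**Step 2: $Q$ nearly solves the mean Bellman equation.** We claim that for every $z$

$$\mathbb E(Q-\overline{\mathcal T}Q)(z)^2\le C\big(\ell d\sigma^2+H^2\iota(\mathcal H)\big). \tag{5}$$

Writing $\mathcal T$ for the operator of $\mathcal M$, we have

$$Q-\overline{\mathcal T}Q=-\sigma\xi+(\overline{\mathcal T}S-\overline{\mathcal T}Q)+\mathbb E[S-\mathcal TS\mid S]+\big(\mathbb E[\mathcal TS\mid S]-\overline{\mathcal T}S\big).$$

By (2), $\xi(z)$ has variance at most $d$. Moreover, $|V_S-V_Q|(y)\le\sigma\max_a|\xi(y,a)|$ and $S-\mathcal TS=\sigma\xi+\mathcal TQ-\mathcal TS$. Both kernels are independent of $\xi$. By (3) and Jensen's inequality, each of the first three terms therefore has second moment at most $C\ell d\sigma^2$ at $z$.

The last term compares two means of "reward plus $\gamma V_S(\text{next state})$", a quantity in $[0,H]$. One mean uses the law of the outcome at $z$ given $S$, and the other uses its marginal law. By Pinsker's inequality, the second moment of this term is at most $H^2\iota(\mathcal H)/2$. This proves (5).

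**Step 3: estimation.** Run FQI with budget $B/2$ and fresh samples to obtain $\widetilde Q$. Draw a model from the posterior given $\widetilde Q$, and return its optimal action-value function $Q'$.

The pairs $(Q,\widetilde Q)$ and $(Q',\widetilde Q)$ have the same law. By Lemma 1, $D=Q-Q'$ is $2\eta(B/2)$-sub-Gaussian at every point. Also $D=\overline Pf+g$, where

$$f=\gamma(V_Q-V_{Q'}),\qquad g=(Q-\overline{\mathcal T}Q)-(Q'-\overline{\mathcal T}Q').$$

By (3), $\mathbb Ef(y)^2\le C\ell\,\eta(B/2)^2$, and (5) controls $g$.

Let $\beta_{\mathcal H}^2$ be the posterior mean of $\operatorname{dist}(Q,U)^2$. The component of $D$ orthogonal to $U$ has a second-moment operator of trace at most $4\beta_{\mathcal H}^2$. Add the top $q$ eigenvectors of this operator to $U$ to form $U'$, and let $v$ be the component of $D$ orthogonal to $U'$. The remaining eigenvalues are at most $4\beta_{\mathcal H}^2/q$, so (2) gives

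$$\mathbb Ev(z)^2\le4d\beta_{\mathcal H}^2/q,\qquad \mathbb E\|v\|_\infty^2\le4d\beta_{\mathcal H}^2 .$$

Lemma 2, applied to $\overline P$ and $U'$ with dimension bound $2q$, now yields

$$\mathbb E\|D\|_\infty^2\le C\Big(\ell^2\eta(B/2)^2\sqrt q+q\ell d\sigma^2+qH^2\iota(\mathcal H)+d\beta_{\mathcal H}^2\Big).$$

Averaging over $\mathcal H$ gives (4) on average over the prior. □

*Proof of Lemma 2.* We adapt the pinning argument of [14, 15]: after some next states have been revealed, one more says little about the pair that generated them.

Let $\omega^2=\mathbb E\|u\|_\infty^2$, which we may assume positive, and let $z^*$ maximize $|u|$. Define the deterministic distribution

$$\mu(z)=\omega^{-2}\,\mathbb E\big[\|u\|_\infty^2\mathbf 1\{z^*=z\}\big].$$

By Cauchy–Schwarz, any deterministic function $F$ and any random variable $Y$ satisfy

$$\mathbb E\big[\|u\|_\infty F(z^*)Y\big]\le\omega\,\|F\|_\mu\|Y\|_{L^2}. \tag{6}$$

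Let the components of $\phi$ form an orthonormal basis of $U$, viewed in $L^2(\mu)$. On the support of $\mu$ write $u=\phi^{\mathsf T}w$, so that $\|w\|_2=\|u\|_\mu$.

On a separate probability space, with expectation $\mathsf E$, draw $\hat z\sim\mu$ and then $y_1,y_2,\dots$ independently from $P(\cdot|\hat z)$. Set

$$\bar\phi_j=\mathsf E[\phi(\hat z)\mid y_1,\dots,y_j],\qquad h_j=\phi(\hat z)-\bar\phi_j,\qquad \Sigma_j=\mathsf E\,h_jh_j^{\mathsf T},\qquad \Lambda_j=\Sigma_j+I/q .$$

Then $0\preceq\Sigma_j\preceq I$, and $\Gamma_j=\Sigma_j-\Sigma_{j+1}$ is the second-moment matrix of $\bar\phi_{j+1}-\bar\phi_j$. Since $1-x\le-\log x$,

$$\operatorname{tr}(\Lambda_j^{-1}\Gamma_j)\le\log\det\Lambda_j-\log\det\Lambda_{j+1}.$$

The right sides sum to at most $q\log(1+q)$. We can thus fix an integer $0\le j\le\sqrt q$ with

$$\operatorname{tr}(\Lambda_j^{-1}\Gamma_j)\le\sqrt q\,\log(1+q).$$

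We drop the index $j$. For $z$ in the support of $\mu$,

$$|u(z)|\le\mathsf E\big[|\bar\phi^{\mathsf T}w|\,\big|\,\hat z=z\big]+\mathsf E\big[|h^{\mathsf T}w|\,\big|\,\hat z=z\big]. \tag{7}$$

**First term.** Among the rows of $P$, choose a basis of the row space of maximal volume, as in [2]. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Their average $\nu$ therefore satisfies

$$P(y|z)\le d\,\nu(y)\qquad\text{for all }y,z. \tag{8}$$

For $\tau=(y_1,\dots,y_j)$, let $D_\tau=\mathsf E[D(\hat z)\mid\tau]$, with $D_\tau=0$ if $\tau$ is impossible. For fixed $\tau$ this is a deterministic average of values of $D$, so it is $\eta$-sub-Gaussian. Also $|\bar\phi^{\mathsf T}w|\le|D_\tau|+\|v\|_\infty$. By Jensen's inequality and (8), the first term of (7) is at most $Y+\|v\|_\infty$ for all $z$, where

$$Y=\Big(d^{\,j}\sum_\tau\nu^{\otimes j}(\tau)|D_\tau|^p\Big)^{1/p},\qquad p=2+\sqrt q\log d .$$

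Moreover $\|Y\|_{L^2}\le\|Y\|_{L^p}\le e\eta\sqrt p$.

**Second term.** We have $\mathsf E\,h\bar\phi^{\mathsf T}=0$ and $u=Pf+g-v$. Using the next sample $y_{j+1}$ to represent $Pf(\hat z)$, we get

$$\Sigma w=\mathsf E[h\,u(\hat z)]=\mathsf E\big[(\bar\phi_{j+1}-\bar\phi_j)f(y_{j+1})\big]+\mathsf E\big[h\,(g-v)(\hat z)\big].$$

Substitute this in $w=\Lambda^{-1}(\Sigma w+w/q)$. Since $\Sigma\preceq\Lambda$ and $I/q\preceq\Lambda$, Cauchy–Schwarz gives, for every vector $x$,

$$|x^{\mathsf T}w|\le(x^{\mathsf T}\Lambda^{-1}\Gamma\Lambda^{-1}x)^{1/2}\,Y_1+(x^{\mathsf T}\Lambda^{-1}x)^{1/2}\,Y_2,$$

where $Y_1=\|f\|_{\mu P}$ and $Y_2=\|g-v\|_\mu+\|u\|_\mu/\sqrt q$.

Take $x=h$ and average given $\hat z=z$. The second term of (7) is then at most $F_1(z)Y_1+F_2(z)Y_2$, for deterministic functions satisfying

$$\|F_1\|_\mu^2\le\operatorname{tr}(\Gamma\Lambda^{-1}\Sigma\Lambda^{-1})\le\sqrt q\log(1+q),\qquad \|F_2\|_\mu^2\le\operatorname{tr}(\Lambda^{-1}\Sigma)\le q .$$

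The hypotheses give $\|Y_1\|_{L^2}\le\eta$ and $\|Y_2\|_{L^2}\le3\varepsilon+\eta\sqrt{2/q}$.

Finally, evaluate (7) at $z^*$, multiply by $\|u\|_\infty$, take expectations and apply (6). After dividing by $\omega$,

$$\omega\le e\eta\sqrt p+\eta q^{1/4}\sqrt{\log(1+q)}+\sqrt2\,\eta+4\sqrt q\,\varepsilon .$$

The lemma follows from $\|D\|_\infty\le\|u\|_\infty+\|v\|_\infty$. □

## 4 Learning the Representation from Core Tasks

We return to $T$ tasks. The only relation that we assume among them is the rank form of Assumption 6 in [4].

**Assumption 2 (related solutions).** *For a known $r\ge1$, $\operatorname{Rank}(W^*)\le r$. Equivalently, $Q_1^*,\dots,Q_T^*$ lie in an unknown subspace $U^*\subseteq\mathcal F$ of dimension at most $r$.*

### 4.1 The algorithm

As observed in [4], low rank means that a few core tasks span the others. A direction used by many tasks has to be learned accurately, whereas a rare direction takes many draws to find. We therefore search at several scales. Within a scale we use the column-sampling idea of [5].

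> **Algorithm 1**
>
> Let $J=\lceil\log_2N\rceil+1$.
>
> 1. For each $m=1,2,4,\dots,2^{J-1}$, set $B_m=N/(2Jm)$, $\zeta_m=6\sqrt\ell\,\eta(B_m)$ and $U_m=\{0\}$, and start with an empty buffer. Repeat the following $m$ times, stopping early after $J$ merges.
>    - Draw a task uniformly and run FQI on it with budget $B_m$, obtaining $\widetilde Q$.
>    - If $\operatorname{dist}(\widetilde Q,U_m)>4\zeta_m$, put $\widetilde Q$ in the buffer.
>    - If the buffer holds $8r$ functions, *merge*: add their span to $U_m$ and empty the buffer.
> 2. Let $U=\sum_mU_m$. Run the learner of Theorem 1 on each task with subspace $U$ and budget $n/2$. Return the greedy policies.

Each of the two stages makes at most $N/2$ queries.

### 4.2 Theoretical analysis

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal L\le CH^8\ell^7\,\frac{r^2+d\sqrt r+rd^2/T}{n}.$$

**Remark 1 (comparison with FL–FQI).** Theorem 3 of [4] has leading term $L^4\kappa^{-2}r(1+d/T)/n$. Here $L$ bounds the Euclidean norm of the features and $\kappa$ is a restricted strong convexity constant. Testing that condition on the matrices $e_iv^{\mathsf T}$, with $v$ a top right singular vector of $W^*$, and averaging over $i$ gives $\kappa\le L^2/d$. That term is therefore at least $rd^2/n$. Theorem 2 improves the dependence on $d$ and needs no rank bound on the iterates.

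**Remark 2 (assumptions).** The regret bound of [9] corresponds to a squared loss of $(rd+rd^2/T)/n$. It holds in the harder online protocol, but it requires Bellman closure of the low-rank class. The generative-model bound of [13] requires a shared representation of the dynamics and diverse tasks. Theorem 2 uses none of these conditions.

*Proof of Theorem 2.* We need the following guarantee for the first stage.

**Lemma 3.** *We have $\dim U\le8rJ^2$ and $\ \mathbb E\,\frac1T\sum_t\operatorname{dist}(Q_t^*,U)^2\le CH^6\ell^6\,rd/N$.*

Condition on $U$ and apply Theorem 1 with $q=\min\{d,8rJ^2\}$ and $B=n/2$. Since $J\le C\ell$, Lemma 3 and (1) give the result. □

*Proof of Lemma 3.* The dimension bound holds by construction.

By Lemma 1 and Markov's inequality with $p=4\ell$, a run at scale $m$ has $\|\widetilde Q-Q_t^*\|_\rho>\zeta_m$ with probability at most $e^{-4\ell}$. For the analysis, replace $\widetilde Q$ by $Q_t^*$ in that event. There are at most $4N$ runs, so this changes the execution with probability at most $1/N$, at a cost of $H^2/N$.

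Fix $m$ and write $\zeta=\zeta_m$. The draws are now i.i.d. and lie within $\zeta$ of $U^*$.

We claim that among any $8r+1$ functions within $\zeta$ of $U^*$, at least half lie within $4\zeta$ of the span of the others. In orthonormal coordinates, write them as the columns of $X=W+E$, where $W$ has rank at most $r$ and the columns of $E$ have norm at most $\zeta$. Let $\Pi$ be the orthogonal projection onto $\ker W$.

Since $\sum_i(1-\Pi_{ii})\le r$, at most $2r$ indices have $\Pi_{ii}<1/2$. Since $\|E\Pi\|_F^2\le(8r+1)\zeta^2$, at most a quarter of the indices have $\|E\Pi e_i\|>2\zeta$. For any other index, $X\Pi e_i/\Pi_{ii}=E\Pi e_i/\Pi_{ii}$ has norm at most $4\zeta$ and has coefficient one on column $i$. This proves the claim.

For a subspace $L$, let $p(L)$ be the probability that a fresh draw is farther than $4\zeta$ from $L$. Imagine that the stream of draws is infinite. If the current subspace is $L$ and $p(L)>0$, the next full buffer is an i.i.d. sample of draws conditioned to be far from $L$. By the claim and exchangeability, the next merge at least halves $p$ in expectation. If $p(L)=0$, the subspace stays fixed from then on. Hence the executions that complete $J$ merges contribute at most $2^{-J}$ to $\mathbb E\,p(U_m)$.

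In the other executions all $m$ draws are made, and each had conditional probability at least $p(U_m)$ of being buffered. At most $8rJ$ draws are ever buffered, so these executions contribute at most $8rJ/m$. Altogether $\mathbb E\,p(U_m)\le9rJ/m$.

Let $\delta=\operatorname{dist}(Q_t^*,U)$ for an independent uniform $t$. If $\delta>5\zeta_m$, every draw from task $t$ is far from $U_m$. Thus $\mathbb P(\delta>5\zeta_m)\le9rJ/m$. We have $\zeta_m^2=m\zeta_1^2$ and $\delta\le H\le\zeta_{2^{J-1}}$, so

$$\mathbb E\delta^2\le25\zeta_1^2+\sum_m50\zeta_m^2\,\mathbb P(\delta>5\zeta_m)\le CrJ^2\zeta_1^2 .$$

It remains to note that $\zeta_1^2\le CH^6\ell^4d/N$. □

## 5 The Price of Unrelated Dynamics

### 5.1 A family of tasks with related solutions

The construction has an inner and an outer layer. The inner layer is a stationary variant of the leaking complete graph of [16], and it uses nearly orthogonal vectors as in [7, 17]. The outer layer averages several bandit problems, as in [1]. The exponent of $r$ comes from balancing the information that the two layers reveal.

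Let $\gamma\ge1/2$. Fix integers $b\ge1$ and $m\ge2$, and numbers $0\le\alpha\le1/(16\sqrt b)$ and $0<\Delta\le1/16$. Let $v_1,\dots,v_m\in\mathbb R^k$ be unit vectors with $|\langle v_j,v_{j'}\rangle|\le\alpha$ for $j\ne j'$. Put

$$G(j,j')=\langle v_j,v_{j'}\rangle\mathbf 1\{j\neq j'\},\qquad c_0=\frac{1/4+16\alpha\Delta}{1-4\alpha}\le\frac5{12}.$$

The action set is $[m]$. There are inner states $s_{ij}$ for $i\in[b]$ and $j\in[m]$, outer states $x\in[m]^b$, and two states $\top,\bot$. The reward $R$ is $1$ at $\top$ and $0$ elsewhere.

Define functions $\chi_{ij}$ and $p_0$ on $\mathcal Z$ by the following table. All of them vanish at $\top$ and $\bot$.

| $z$ | $\chi_{ij}(z)$ | $p_0(z)$ |
|---|---|---|
| $(s_{i'y},a)$ | $16\alpha\,\mathbf 1\{i'=i,\ a=j\}$ | $1/4+4\Delta G(y,a)$ |
| $(x,1)$ | $\mathbf 1\{x_i=j\}/b$ | $1/4$ |
| $(x,a)$, $a\ne1$ | $0$ | $(1+c_0)/4+15\Delta/16$ |

At every $z$,

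$$\sum_{i,j}\chi_{ij}(z)\le1,\qquad\sum_{i,j}\chi_{ij}(z)^2\le1/b. \tag{9}$$

For $\theta\in[m]^b$, the task $\mathcal M_\theta$ has transitions

$$P(s_{ij}|z)=\frac{\chi_{ij}(z)}{4\gamma},\qquad P(\top|z)=p_0(z)+\Delta\sum_i\chi_{i\theta_i}(z),$$

and the remaining probability goes to $\bot$. These are valid distributions. Wherever some $\chi_{ij}$ is nonzero, both $\top$ and $\bot$ have probability at least $1/8$, even if a term $\Delta\chi_{i\theta_i}$ is omitted.

**Lemma 4.** *The tasks $\mathcal M_\theta$ satisfy Assumption 1 with at most $bm+3$ common features. Their optimal action-value functions are*

$$Q_\theta=R+\gamma\Big[p_0+\sum_{i,j}\chi_{ij}\Big(\frac{c_0}4+\Delta\langle v_j,v_{\theta_i}\rangle\Big)\Big]. \tag{10}$$

*In a suitable basis, all of them use the same set of at most $bk+1$ features.*

*Proof.* Let $\mathcal F$ be spanned by $1$, $R$, $p_0$ and the $\chi_{ij}$. At an inner state, (10) reads

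$$Q_\theta(s_{iy},a)=\gamma\big[1/4+4\alpha c_0+4\Delta G(y,a)+16\alpha\Delta\langle v_a,v_{\theta_i}\rangle\big].$$

The action $\theta_i$ beats every other action by at least $\gamma\alpha\Delta\,(16(1-\alpha)-8)\ge7\gamma\alpha\Delta$. By the definition of $c_0$,

$$V_{Q_\theta}(s_{iy})=\gamma\big(c_0+4\Delta G(y,\theta_i)\big).$$

The values at $\top$ and $\bot$ are $1$ and $0$. Since $\mathbf 1\{j=\theta_i\}+G(j,\theta_i)=\langle v_j,v_{\theta_i}\rangle$, substitution gives $\mathcal TQ_\theta=Q_\theta$.

Finally, (10) is a fixed function plus a combination of the $bk$ coordinates of the vector-valued functions $\sum_j\chi_{ij}v_j$. Extend a basis of the span of these $bk+1$ functions to a basis of $\mathcal F$. □

### 5.2 Theoretical analysis

**Theorem 3.** *Let $\gamma\ge1/2$, $d\ge2$ and $1030\log d\le r\le d$. For all $n$ and $T$, each of the following holds for some state space with at most $d$ actions and at most $d$ features.*

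*(a) For every learner, there are tasks satisfying Assumption 1 whose optimal weights are supported on a known common set of at most $r$ features, and on which*

$$\mathbb E\,\mathcal L\ge c\min\Big\{1,\ \frac{r^2+d\sqrt{r/\log d}}n\Big\}.$$

*(b) If $T\ge r$, then for every learner there are tasks satisfying Assumptions 1 and 2 on which $\mathbb E\,\mathcal L\ge c\min\{1,rd^2/(nT)\}$.*

**Remark 1 (saturation).** Theorems 2 and 3 match up to powers of $\ell$ and $H$. Additional tasks stop helping at $T\approx\min\{d\sqrt r,\,d^2/r\}$. From there on, low rank, joint sparsity and a known support all have the same rate. The terms $r^2$ and $rd^2/T$ are counterparts of the bandit lower bound in [9]; the middle term is the new one.

**Remark 2 (features).** The theorem uses general state-action features. In [4] the features are copies of one state-feature vector, one copy per action. Our upper bounds cover that case, but we do not claim the lower bound for it.

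*Proof.* Split the tasks into $T_0\le T$ groups, each of size at least $T/(2T_0)$. Each group consists of copies of $\mathcal M_\theta$, with an independent uniform $\theta$ for each group. Set

$$\Delta^2=\min\{2^{-8},\ 2^{-15}\,T_0b^2m/N\}.$$

We show that $\mathbb E\mathcal L\ge c\Delta^2$, and then choose the parameters.

**Estimating $\theta$ is hard.** There are $T_0b$ hidden coordinates. A query at $z$ to a task *charges* $\sum_j\chi_{ij}(z)^2$ to coordinate $i$ of its group. By (9), the total charge is at most $N/b$. In every execution, at most a fraction $1/16$ of the coordinates therefore receive more than $A=16N/(T_0b^2)$.

Fix a coordinate $\theta_i$ of one group and condition on all other coordinates. Modify the learner so that it aborts, without an answer, just before the charge of this coordinate would exceed $A$. Let $\mathbb P_j$ be the law of the modified execution when $\theta_i=j$. Let $\mathbb P_0$ be its law when the term $\Delta\chi_{i\theta_i}$ is omitted from the transitions of this group.

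Bounding relative entropy by the chi-square divergence, a query at $z$ to this group contributes at most $16\Delta^2\chi_{ij}(z)^2$. Hence

$$\frac1m\sum_{j=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{16\Delta^2A}m\le2^{-7}.$$

By Pinsker's inequality, the modified learner identifies $\theta_i$ with probability at most $1/m+1/16$. Adding the aborted coordinates, every estimator satisfies

$$\mathbb E[\text{fraction of coordinates identified}]\le\tfrac12+\tfrac1{16}+\tfrac1{16}=\tfrac58. \tag{11}$$

**A good policy estimates $\theta$.** By (10), the advantage of action $1$ over any other action at an outer state $x$ is

$$\gamma\Delta\Big(\frac1b\sum_i\langle v_{x_i},v_{\theta_i}\rangle-\frac{15}{16}\Big).$$

Call $\pi$ *good* if $\|V^*-V^\pi\|_\infty<\gamma\Delta/16$. A good policy plays action $1$ at $x=\theta$. Wherever it plays action $1$, the average inner product exceeds $7/8$, so $x$ agrees with $\theta$ in at least $3/4$ of the coordinates.

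In each group, pick a task uniformly. Estimate $\theta$ by an outer state at which the policy of that task plays action $1$, or arbitrarily if there is none. By (11), the chosen policy is good with probability at most $5/6$ on average over the groups. Thus $\mathbb E\mathcal L\ge\frac1{12}(\gamma\Delta/16)^2\ge c\Delta^2$.

**Choice of parameters.** For the terms $r^2$ and $rd^2/T$, take $m=k=2$, orthonormal $v_1,v_2$, and $\alpha=0$.

- With $T_0=T$ and $b=\lfloor(r-3)/2\rfloor$, there are at most $r$ features, and $\Delta^2\ge c\min\{1,r^2/n\}$.
- With $T_0=r$ and $b=\lfloor(d-3)/2\rfloor$, there are at most $r$ distinct tasks, and we obtain (b).

For the remaining term take $T_0=T$ and

$$b=\Big\lfloor\sqrt{\frac r{1030\log d}}\Big\rfloor,\qquad m=\Big\lfloor\frac{d-3}b\Big\rfloor,\qquad\alpha=\frac1{16\sqrt b},\qquad k=\lceil1024\,b\log d\rceil .$$

Two independent normalized sign vectors in $\mathbb R^k$ have inner product larger than $\alpha$ in absolute value with probability at most $2e^{-k\alpha^2/2}\le2/d^2$. By a union bound, suitable vectors $v_j$ exist. We have $bm+3\le d$, $bk+1\le r$ and $b^2m\ge c\,d\sqrt{r/\log d}$. Part (a) follows by using whichever of this family and the first one gives the larger bound. □

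### 5.3 The action-value loss

The bounds of [4] are derived through sup-norm estimates, but they are stated for the loss

$$\mathcal L_\mu=\frac1T\sum_t\|Q_t^*-Q_t^{\pi_t}\|_\mu^2,$$

where $\mu$ is any distribution on $\mathcal Z$. This loss ignores the first decision. For it, related solutions give no worst-case gain beyond powers of $\ell$ and $H$.

**Corollary 1.** *Under Assumption 1, FQI run separately on each task has $\mathbb E\mathcal L_\mu=\widetilde O(d/n)$ for every $\mu$. In the setting of Theorem 3(a), there are a feature space and a distribution $\mu$ for which every learner has worst-case loss $\mathbb E\mathcal L_\mu\ge c\min\{1,d/n\}$, for every $T$.*

*Proof.* By (1) and (8), the greedy policy of $\widetilde Q$ satisfies

$$\|Q^*-Q^\pi\|_\infty\le2H\Big(d\sum_{y,a}\nu(y)\,|\widetilde Q-Q^*|(y,a)^p\Big)^{1/p}.$$

Take $p=2\ell$ and apply Lemma 1.

For the lower bound, use the last family in the proof of Theorem 3, but with $b=1$. Estimate $\theta$ by $\pi(s_{11})$. By (11), this estimate is wrong with probability at least $3/8$ on average over the tasks. Let $\mu$ be the point mass at the outer state $x=(1)$ and action $1$. This pair leads to $s_{11}$ with probability $1/(4\gamma)$, so a wrong action there costs at least $7\gamma\alpha\Delta/4$. Here $\alpha=1/16$ and $\Delta^2\ge c\min\{1,d/n\}$. □

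## 6 Conclusions

We determined what a low-rank matrix of optimal weights is worth when the dynamics of the tasks are unrelated. With enough tasks it lowers the per-task cost of uniformly good policies from $d^2$ to $r^2+d\sqrt r$. It never removes the dependence on the ambient dimension, so dimension-free guarantees need some assumption beyond the structure of the solutions.

Our results concern sample complexity, and we have not optimized the powers of the horizon. It remains open whether a computationally efficient learner attains the same rate, and whether the term $d\sqrt r$ is necessary with per-action features or with a bounded number of actions.

## References

[1] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

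[3] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

[4] D. Calandriello, A. Lazaric, and M. Restelli. Sparse multi-task reinforcement learning. In *NIPS*, 2014. Numbering refers to the extended version.

[5] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. In *ICML*, 2017.

[6] S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. In *NeurIPS*, 2018.

[7] S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

[8] D. Ernst, P. Geurts, and L. Wehenkel. Tree-based batch mode reinforcement learning. *Journal of Machine Learning Research*, 2005. The source of fitted $Q$-iteration.

[9] J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. In *ICML*, 2021.

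[10] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[11] T. Kitamura, T. Kozuno, Y. Tang, et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: theory and practice. In *ICML*, 2023.

[12] T. Lattimore, Cs. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

[13] R. Lu, G. Huang, and S. Du. On the power of multitask representation learning in linear MDP. arXiv:2106.08053, 2021.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[16] Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. In *NeurIPS*, 2021.

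[17] G. Weisz, P. Amortila, and Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.
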